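# The Exact Price of Convexity in AUC Optimization from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the ROC curve (AUC) can be optimized from positive and unlabeled (PU) data with an unbiased risk estimator. If a bounded linear-in-parameter model has pairwise hinge risk $r$, this approach asymptotically guarantees ranking error at most $r$, as supervised learning does. However, the estimator is generally non-convex. In this paper, we determine what convexity costs. Given the prior odds $\rho$ of the positive class, we construct a convex PU risk that asymptotically guarantees ranking error at most
$$\Psi(r)=\tfrac12\big(r+\sqrt{r^2+4\rho r}\big).$$
We then prove that, when $\Psi(r)\le 1/3$ and ties count as errors, no norm-regularized objective that is convex and symmetric in the positive scores and in the unlabeled scores can guarantee less. One distribution on seven points defeats all such objectives at once. If ties receive half credit, the leading term $\sqrt{\rho r}$ as $r\to0$ remains exact. Finally, with $n_{\rm N}$ labeled negative samples and unlimited PU data, the best convex guarantee at constant confidence is of order $r+\min\{\sqrt{\rho r},1/n_{\rm N}\}$, up to a logarithmic factor in fixed dimension.

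## 1 Introduction

Supervised AUC optimization usually minimizes a convex upper bound on the fraction of misranked pairs, as in the ranking SVM (Joachims, 2002). If some scoring function in the model has surrogate risk $r$, the ranking error of the learned function is asymptotically at most $r$.

Sakai et al. (2018) obtained the same guarantee without negative labels or assumptions such as the cluster principle. Their *PU-AUC risk* compares positive samples with unlabeled samples, and subtracts a term that compares positive samples with each other. However, the subtraction generally makes the empirical objective non-convex, even for a convex loss and a linear model.

In PU *classification*, the corresponding difficulty has an inexpensive solution. The double hinge loss of du Plessis et al. (2015) gives a convex unbiased risk estimator, whose asymptotic error guarantee is at most twice the best hinge risk. One might expect a similar improvement of the PU-AUC risk.

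In this paper, we show that no such improvement exists, and we identify the best possible one. We first design a convex PU risk whose minimizer has error at most $\Psi(r)$ asymptotically, when the class-prior is known. We then prove that $\Psi(r)$ is optimal, including its constants, whenever $\Psi(r)\le1/3$ and ties count as errors. The lower bound covers every norm-regularized convex objective that sees the samples only through their scores and ignores their order. The objective may be pointwise, pairwise, or listwise, may be biased, and may be chosen after seeing the data.

Convexity thus costs a square root. For example, at class-prior $0.2$ and $r=0.01$, the guaranteed AUC falls from $0.99$ to about $0.945$, however many PU samples are available.

We further show that a square-root loss persists for small $r$ when ties receive half credit, and, up to a logarithm, when $r$ is the exponential risk. Finally, we extend the analysis to semi-supervised learning.

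## 2 Preliminary

We begin with the problem setting and then define the class of methods to be analyzed.

Let $P$ and $N$ be the class-conditional distributions, and let $\theta_{\rm P},\theta_{\rm N}\in(0,1)$ be the known class-priors. Put
$$U:=\theta_{\rm P}P+\theta_{\rm N}N,\qquad \rho:=\theta_{\rm P}/\theta_{\rm N}.$$
We observe independent i.i.d. samples of sizes $n_{\rm P},n_{\rm N},n_{\rm U}$ from $P,N,U$. PU learning is the case $n_{\rm N}=0$.

For a scoring function $g$ and independent $x^{\rm P}\sim P$, $x^{\rm N}\sim N$, define the ranking error and the hinge risk by
$$I(g):=\Pr\big(g(x^{\rm P})\le g(x^{\rm N})\big),\qquad R(g):=\mathrm E\big(1-g(x^{\rm P})+g(x^{\rm N})\big)_+ ,$$
where $(m)_+:=\max(m,0)$. Let $I_{1/2}$ be the ranking error with ties counted as half an error, and let $R_{\rm E}$ be the risk with the exponential loss $e^{-m}$ in place of $(1-m)_+$. Then $I_{1/2}\le I\le R\le R_{\rm E}$.

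We use the model $g_w(x)=w^\top\phi(x)$, where $w\in\mathbb R^b$, $\|w\|\le C_w$, and $\|\phi(x)\|\le C_\phi$. A *problem* consists of $P$, $N$, $\phi$, and $C_w$. We write
$$B:=C_wC_\phi,\qquad R^*:=\min_{\|w\|\le C_w}R(g_w).$$

For a loss $\ell$, Sakai et al. (2018) minimize an unbiased estimator of
$$\frac1{\theta_{\rm N}}\mathrm E\,\ell\big(g(x^{\rm P})-g(x^{\rm U})\big)-\rho\,\mathrm E\,\ell\big(g(x^{\rm P})-g(\bar x^{\rm P})\big),\tag{1}$$
where $x^{\rm U}\sim U$ and $\bar x^{\rm P}\sim P$ are independent of $x^{\rm P}$. Eq. (1) equals the supervised risk. Their uniform deviation analysis applies to bounded Lipschitz losses. With the hinge loss, it gives
$$I(\hat g)\le R^*+O_p\big(n_{\rm P}^{-1/2}+n_{\rm U}^{-1/2}\big).\tag{2}$$

Let $s^{\rm P}(w),s^{\rm U}(w),s^{\rm N}(w)$ be the vectors of scores of the three samples. A *convex risk* is a real function $\Phi(s^{\rm P},s^{\rm U},s^{\rm N})$ that is convex in $(s^{\rm P},s^{\rm U})$ and invariant under permutations within $s^{\rm P}$ and within $s^{\rm U}$. Its dependence on $s^{\rm N}$ is unrestricted.

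We call $\hat w$ a *convex solution* if, for some convex risk $\Phi$, some $\lambda\ge0$, and some $C\in(0,\infty]$, it is a minimizer of smallest norm of
$$\Phi\big(s^{\rm P}(w),s^{\rm U}(w),s^{\rm N}(w)\big)+\lambda\|w\|^2\quad\text{subject to }\|w\|\le C.\tag{3}$$
Some rule for choosing among minimizers is needed, because $\Phi$ may be constant. A *convex method* is a method that outputs a convex solution. It may select $\Phi,\lambda,C$ in any way, for example by cross-validation.

## 3 Proposed Method

In this section, we construct a convex PU risk and relate it to earlier approaches.

### 3.1 Convex PU-AUC Risk

The idea is to use weighted sums of sorted scores. We retain those weights that, under a condition involving only the class-prior, give lower bounds on the hinge risk.

Let $a:[0,1]\to[0,1]$ be non-increasing, and let $h:[0,1]\to[0,1]$ be non-decreasing. Define
$$A(p):=\int_0^p a,\qquad H(y):=\frac1{\theta_{\rm N}}\int_0^y h,\qquad D(p,q):=A(p)-H\big(\theta_{\rm P}p+\theta_{\rm N}(1-q)\big).$$
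Let $\mathcal K$ be the set of pairs $(a,h)$ satisfying
$$A(1)=H(1),\qquad D(p,q)\le pq\quad\text{for all }p,q\in[0,1].\tag{4}$$

Let $Q_{\rm P}$ and $Q_{\rm U}$ be the quantile functions of $g(x^{\rm P})$ and $g(x^{\rm U})$. We define the *convex PU-AUC risk* as
$$J(g):=\sup_{(a,h)\in\mathcal K}\Big\{H(\theta_{\rm N})+\frac1{\theta_{\rm N}}\int_0^1hQ_{\rm U}-\int_0^1aQ_{\rm P}\Big\}.\tag{5}$$
Its empirical version $\hat J$ uses the empirical quantile functions. The proposed method minimizes $\hat J(g_w)$ subject to $\|w\|\le C_w$.

For example, for $\beta\in(0,1]$, the set $\mathcal K$ contains $a\equiv\beta$ together with $h(y)=\frac{\beta}{\beta+\rho}\mathbf 1\{y\ge\theta_{\rm N}(1-\beta)\}$. The corresponding term in Eq. (5) is
$$\frac{\beta^2}{\beta+\rho}+\beta\,\big(\text{mean of the top }(\theta_{\rm P}+\theta_{\rm N}\beta)\text{-fraction of unlabeled scores}-\text{mean positive score}\big).$$

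### 3.2 Discussion about Related Work

Sundararajan et al. (2011) applied the ranking SVM with unlabeled data in place of negative data. This is a convex method. So is the squared-loss implementation of Sakai et al. (2018) when $\theta_{\rm P}\le(n_{\rm P}-1)/(2n_{\rm P})$. Indeed, $\theta_{\rm N}$ times their estimator equals
$$(1-\bar s^{\rm P}+\bar s^{\rm U})^2+\mathrm{var}(s^{\rm U})+\Big(1-\frac{2\theta_{\rm P}n_{\rm P}}{n_{\rm P}-1}\Big)\mathrm{var}(s^{\rm P})-\theta_{\rm P},$$
where the bars and $\mathrm{var}$ denote empirical means and variances. Our lower bound applies to both methods.

Later work showed that the second term of Eq. (1) is constant for the zero-one loss and other symmetric losses (Xie and Li, 2018; Charoenphakdee et al., 2019; see also Menon et al., 2015). Charoenphakdee et al. noted that nontrivial non-negative symmetric losses are non-convex, and proposed a convex barrier hinge loss. Recent extensions treat partial AUC (Kumagai et al., 2026) and variance-optimal rewriting of classification risks (Hirose et al., 2026). To our knowledge, the best guarantee of a convex PU-AUC objective has not been determined before.

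The closest lower bounds concern pointwise classification losses. Long and Servedio (2010) showed that label noise defeats convex potentials. Ben-David et al. (2012) determined the best error guarantee of a convex loss up to a factor of two, and our formulation follows theirs. Garg et al. (2021) gave an example where particular positive-versus-unlabeled losses misrank in a linear model. Calauzènes et al. (2012) used symmetry and convexity to rule out calibrated surrogates for other ranking metrics. We also use these two properties, but through majorization and for all objectives on the same distribution.

Square roots also occur in AUC regret bounds (Kotłowski et al., 2011). Those bounds concern excess risk over the Bayes ranker. Our square root arises when negative labels are removed, and is absent from the corresponding supervised guarantee.

Finally, sorted scores appear in the ranking surrogates of Usunier et al. (2009) and Lyu and Ying (2018). Eq. (4) is modeled on Gale's (1957) condition for the marginals of a bounded matrix.

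## 4 Theoretical Analyses

In this section, we derive the guarantee of the proposed method, prove its optimality, and then consider labeled negative data.

### 4.1 Generalization Error Bounds

The proposed risk has the following properties (see Appendix A for the proof):

**Theorem 1.** *The function $\hat J$ is a convex risk. For all $P,N$ and every bounded measurable $g$,*
$$\frac{I(g)^2}{I(g)+\rho}\le J(g)\le R(g).$$

The function $\Psi$ is the inverse of $x\mapsto x^2/(x+\rho)$, and it satisfies
$$\sqrt{\rho r}\le\Psi(r)\le r+\sqrt{\rho r}.$$
Theorem 1 therefore gives $I\le\Psi(J)$. For finite samples, we obtain the following bound (see Appendix B):

**Theorem 2.** *For $\delta\in(0,1)$, let*
$$\Delta:=B\Big(8+\sqrt{2\log(2/\delta)}\Big)\Big(\frac1{\sqrt{n_{\rm P}}}+\frac1{\theta_{\rm N}\sqrt{n_{\rm U}}}\Big).$$
*With probability at least $1-\delta$, we have $I(g_w)\le\Psi(\hat J(g_w)+\Delta)$ for all $\|w\|\le C_w$, and every minimizer $\hat g$ of $\hat J$ over the model satisfies*
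$$I(\hat g)\le\Psi(R^*+2\Delta).$$

The confidence term has the same order as in Eq. (2). The scale $B$ enters only through this term, so the limiting guarantee $\Psi(R^*)$ depends on neither $B$ nor $b$.

### 4.2 Lower Bounds for Convex Methods

Next, we show that the function $\Psi$ cannot be improved (see Appendix C):

**Theorem 3.** *Let $n_{\rm N}=0$, $\theta_{\rm P}\in(0,1)$, $r>0$, and $\epsilon\in(0,1/7)$. In each case below, there is a problem on seven points with $b=3$ such that the stated lower bound holds simultaneously for all convex solutions $\hat w$, with probability tending to one as $n_{\rm P},n_{\rm U}\to\infty$.*

*(a) If $\Psi(r)\le1/3$, then $R^*\le r$ and*
$$I(g_{\hat w})\ge(1-7\epsilon)\Psi(r).$$

*(b) If $r\le\rho$ and $\sqrt{\rho r}\le1/5$, then $R^*\le r$ and*
$$I_{1/2}(g_{\hat w})\ge(1-5\epsilon)\sqrt{\rho r}.$$

*(c) If $r\le r_0$, then $\min_{\|w\|\le C_w}R_{\rm E}(g_w)\le r$ and*
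$$I_{1/2}(g_{\hat w})\ge c\sqrt r/\log(1/r),$$
*where $c,r_0>0$ depend only on $\theta_{\rm P}$.*

*In (a) and (b), $B=O(\epsilon^{-5})$ with an absolute constant.*

Theorems 2 and 3(a) show that, for $\Psi(r)\le1/3$, the best asymptotic guarantee of a convex PU method over problems with $R^*\le r$ is exactly $\Psi(r)$. By Eq. (2), the non-convex method guarantees $r$ on the same problems. The ratio is unbounded as $r\to0$, even for a fixed dimension and a fixed bound on $B$.

Part (b) shows that ties do not cause the gap. Part (c) shows that it also arises with the exponential loss, and hence with the logistic loss, which the exponential loss dominates.

The construction rests on the following observation. A feature raises positives and lowers negatives in one group of points, and does the opposite in a rare group with lower scores. Its effects almost cancel in the unlabeled data. Using the feature then only spreads out the positive scores and the unlabeled scores, which no convex risk rewards. Without the feature, a fraction $\beta$ of the negatives is misranked. With it, only pairs of rare points incur substantial loss, and the risk is about $\beta^2/\rho$.

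### 4.3 Semi-Supervised AUC Optimization

We now ask how many labeled negative samples a convex method needs to close the gap (see Appendix D):

**Theorem 4.** *Fix $n_{\rm N}\ge1$ and $r\in(0,1)$, and let $n_{\rm P},n_{\rm U}\to\infty$.*

*(a) There is a problem with $b=3$ and $R^*\le r$ on which, with probability at least $1/2-o(1)$, all convex solutions satisfy*
$$I(g_{\hat w})\ge\frac1{13}\Big(r+\min\Big\{\sqrt{\rho r},\frac1{n_{\rm N}}\Big\}\Big).$$

*(b) One of two convex methods, the minimization of $\hat J$ or the supervised ranking SVM, satisfies*
$$I(\hat g)\le C_0\Big(r+\min\Big\{\sqrt{\rho r},\frac{b\log(2n_{\rm N}+1)}{n_{\rm N}}\Big\}\Big)+o(1)$$
*with probability at least $3/4$ on each problem with $R^*\le r$. The constant $C_0$ is absolute, and the choice of method depends only on $r,\rho,b,n_{\rm N}$.*

In this worst-case sense, and up to the factor $b\log(2n_{\rm N}+1)$, a convex method cannot combine the three samples to beat both PU learning and supervised learning. For $r\le\rho$, matching the order of Eq. (2) requires $\Omega(1/r)$ negative labels, whereas the non-convex method requires none.

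## 5 Practical Implementation

In this section, we reduce Eq. (5) to a finite-dimensional problem.

Average $a$ over $n_{\rm P}$ equal intervals and $h$ over $n_{\rm U}$ equal intervals. This replaces the concave function $A$ and the convex function $H$ by their linear interpolants. Hence Eq. (4) is preserved and $H(\theta_{\rm N})$ does not decrease. The integrals against the empirical quantile functions are unchanged. It follows that step functions suffice:
$$\hat J=\max_{a,h}\Big\{H(\theta_{\rm N})+\frac1{\theta_{\rm N}n_{\rm U}}\sum_kh_ks^{\rm U}_{(k)}-\frac1{n_{\rm P}}\sum_ia_is^{\rm P}_{(i)}\Big\},$$
where the scores are sorted in increasing order.

This is a linear problem over a compact convex subset of $\mathbb R^{n_{\rm P}+n_{\rm U}}$, and a maximizer provides a subgradient of $\hat J$. The most violated constraint in Eq. (4) can be found by maximizing a bivariate quadratic over each of at most $n_{\rm P}n_{\rm U}$ polygons. Cutting-plane methods therefore apply. We have not evaluated the method experimentally.

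## 6 Conclusions

We showed that making PU-AUC optimization convex raises its error guarantee from $r$ to $\Psi(r)$, and we gave a convex risk attaining this value. Optimality is exact when $\Psi(r)\le1/3$ and ties count as errors. With half credit for ties, it holds to leading order as $r\to0$. We also determined the semi-supervised guarantee up to a logarithmic factor in fixed dimension.

The lower bounds concern objectives of the form (3) and do not assert computational hardness. They do not cover, for example, methods that first reweight individual samples using their features.

## Appendix A: Proof of Theorem 1

**Convexity.** Fix $(a,h)$. The empirical version of the expression in Eq. (5) is a constant plus two sums of sorted scores with non-decreasing weights, given by $h$ and $-a$. By the rearrangement inequality, each sum is a maximum of linear functions over all permutations. It is therefore convex and permutation invariant, and so is the finite supremum $\hat J$.

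**An integral representation.** Let $F_{\rm P},F_{\rm N},F_{\rm U}$ be the distribution functions of the scores, and suppose $|g|\le M$. Since $Q_{\rm P}(p)=M-\int_{-M}^M\mathbf 1\{p\le F_{\rm P}(z)\}\,dz$, we have
$$\int_0^1aQ_{\rm P}=MA(1)-\int_{-M}^MA(F_{\rm P}(z))\,dz.$$
The same calculation applies to $h$. Using $A(1)=H(1)$, the expression in Eq. (5) equals
$$J_{a,h}=H(\theta_{\rm N})+\int_{\mathbb R}D\big(F_{\rm P}(z),1-F_{\rm N}(z)\big)\,dz,\tag{6}$$
where the integrand vanishes outside $[-M,M]$.

**The inequality $J\le R$.** Put $G(z):=H(\theta_{\rm N}F_{\rm N}(z))$. Since $H$ is convex,
$$H\big(\theta_{\rm P}F_{\rm P}(z)+\theta_{\rm N}F_{\rm N}(z)\big)-H\big(\theta_{\rm P}F_{\rm P}(z)+\theta_{\rm N}F_{\rm N}(z-1)\big)\ge G(z)-G(z-1).$$
Combining this with Eq. (4) at $p=F_{\rm P}(z)$ and $q=1-F_{\rm N}(z-1)$ gives
$$D\big(F_{\rm P}(z),1-F_{\rm N}(z)\big)\le F_{\rm P}(z)\big(1-F_{\rm N}(z-1)\big)-\big(G(z)-G(z-1)\big).$$
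The first term on the right is $\Pr(g(x^{\rm P})\le z<g(x^{\rm N})+1)$, which integrates to $R(g)$. The difference $G(z)-G(z-1)$ integrates to $G(\infty)-G(-\infty)=H(\theta_{\rm N})$. Eq. (6) now gives $J_{a,h}\le R(g)$.

**The inequality $J\ge I^2/(I+\rho)$.** Since $(0,0)\in\mathcal K$, we have $J\ge0$ and may assume $I>0$. Define
$$T(p):=\Pr\big(g(x^{\rm N})\ge Q_{\rm P}(p)\big).$$
This function is non-increasing, and $\int_0^1T=I$. By continuity, there is $\kappa\in(0,1]$ such that
$$c:=\int_0^\kappa T=\int_0^1(T-\rho\kappa)_+.$$
Indeed, the first integral is smaller than the second at $\kappa=0$ and at least as large at $\kappa=1$.

We have $T\ge\rho\kappa$ on $(0,\kappa)$. Otherwise, monotonicity would give $c=\int_0^\kappa(T-\rho\kappa)_+<\int_0^\kappa T=c$. Consequently,
$$\int_\kappa^1(T-\rho\kappa)_+=c-(c-\rho\kappa^2)=\rho\kappa^2.\tag{7}$$

Choose
$$a:=\max(T,\rho\kappa),\qquad H(y):=\int_0^\kappa\big(T(p')-1+y/\theta_{\rm N}\big)_+\,dp'.$$
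Then $H(0)=0$. The functions $a$ and $h=\theta_{\rm N}H'$ take values in $[0,1]$ and have the required monotonicity. Moreover, $H(\theta_{\rm N})=c$ and $A(1)=H(1)=c+\rho\kappa$.

We have $D(p,q)=A(p)-\int_0^\kappa(T+\rho p-q)_+$. For $p\le\kappa$, we use $A(p)=\int_0^pT$ and drop the positive part on $(0,p)$. For $p\ge\kappa$, we use $A(p)=\rho\kappa p+c-\int_p^1(T-\rho\kappa)_+$ and drop the positive part on $(0,\kappa)$. This gives
$$D(p,q)\le\begin{cases}pq-\rho p^2-\int_p^\kappa(T+\rho p-q)_+&(p<\kappa),\\[2pt] \kappa q-\int_p^1(T-\rho\kappa)_+&(p\ge\kappa),\end{cases}\tag{8}$$
with equality if $T\ge q$ on $(0,p)$. Both expressions are at most $pq$, so $(a,h)\in\mathcal K$.

Now fix $z$, and put $p=F_{\rm P}(z)$ and $q=1-F_{\rm N}(z)$. Then $T\ge q$ on $(0,p)$ and $T\le q$ on $(p,1)$, so Eq. (8) is an equality. We distinguish three cases.

- If $p<\kappa$, then $q\ge\rho\kappa$ and the integral is at most $(\kappa-p)\rho p$. Thus $D\ge p(q-\rho\kappa)\ge0$.
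- If $p\ge\kappa$ and $q\le\rho\kappa$, the integral vanishes. Thus $D\ge0$.
- If $p\ge\kappa$ and $q>\rho\kappa$, Eq. (7) gives $D\ge\kappa q-\rho\kappa^2\ge0$.

By Eq. (6), $J\ge c$. Finally, $c\ge\kappa I$ because $T$ is non-increasing, and $c\ge I-\rho\kappa$ by the second expression for $c$. Therefore,
$$(\rho+I)c\ge\rho\kappa I+I(I-\rho\kappa)=I^2.\qquad\square$$

## Appendix B: Proof of Theorem 2

For $|g|\le B$, the tail-mean formulas (Rockafellar and Uryasev, 2002) state that
$$\int_0^pQ_{\rm P}=\max_{|z|\le B}\big\{pz-\mathrm E_P(z-g)_+\big\},\qquad \int_p^1Q_{\rm U}=\min_{|z|\le B}\big\{(1-p)z+\mathrm E_U(g-z)_+\big\}.$$
They also hold for the empirical distributions $\hat P$ and $\hat U$. Each $a$ is an average of indicators of initial intervals, and each $h$ is an average of indicators of final intervals. Hence
$$|\hat J(g_w)-J(g_w)|\le\sup_{w,z}\big|(\mathrm E_{\hat P}-\mathrm E_P)(z-g_w)_+\big|+\frac1{\theta_{\rm N}}\sup_{w,z}\big|(\mathrm E_{\hat U}-\mathrm E_U)(g_w-z)_+\big|,$$
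where $\|w\|\le C_w$ and $|z|\le B$.

Consider either supremum, with sample size $n$ and independent random signs $\sigma_i$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of two, so its expectation is at most
$$4\,\mathrm E\sup_{w,z}\Big|\frac1n\sum_i\sigma_i\big(z-w^\top\phi(x_i)\big)\Big|\le\frac{8B}{\sqrt n}.$$
The functions take values in $[0,2B]$. By McDiarmid's inequality, the supremum exceeds its expectation by more than $B\sqrt{2\log(2/\delta)/n}$ with probability at most $\delta/2$.

Thus $\sup_w|\hat J-J|\le\Delta$ with probability at least $1-\delta$. On this event, Theorem 1 gives $I\le\Psi(J)\le\Psi(\hat J+\Delta)$. It also gives $\hat J(\hat g)\le\min_wJ(g_w)+\Delta\le R^*+\Delta$. $\square$

## Appendix C: Proof of Theorem 3

We first describe a family of problems and exclude an orthant of parameters for all convex methods. We then choose three members of the family.

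### C.1 Construction

Take $\beta,j,k>0$, $\epsilon\in(0,1/4]$, $\tau\in(0,1)$, and $\sigma\in\{1,2\}$. Put
$$t:=\frac{(1+2\epsilon)\beta}{\rho\tau},\quad \mu:=\frac{\tau t}{k},\quad \nu:=\frac{(1+\epsilon)\beta}{j},\quad m:=1+j,\quad \eta:=\epsilon\min(t,1),$$
and take
$$Z\ge3m(1+t)(1+1/k).\tag{9}$$
The table defines $P$, $N$, and three functions $u,v,z$. In each of our choices below, all listed probabilities are positive.

| Point | Class | Probability within class | $u$ | $v$ | $z$ |
|---|---|---|---|---|---|
| 1 | P | $\tau$ | 1 | $t$ | 0 |
| 2 | P | $1-\tau-\mu$ | 1 | 0 | $\eta$ |
| 3 | P | $\mu$ | 1 | $-k$ | $m$ |
| 4 | N | $\beta$ | 1 | $-1$ | 0 |
| 5 | N | $\sigma\beta$ | 1 | $-\epsilon/\sigma$ | $Z$ |
| 6 | N | $\nu$ | 1 | $j$ | $m$ |
| 0 | N | $1-(1+\sigma)\beta-\nu$ | 0 | 0 | 0 |

The model consists of the functions $g=c_0u+c_1v-c_2z$. We parametrize it by
$$w:=\big(g(1)-g(0),\ g(1)-g(4),\ g(1)-g(5)\big)=\big(c_0+tc_1,\ (1+t)c_1,\ (t+\epsilon/\sigma)c_1+Zc_2\big).$$
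This linear map is invertible, so it determines $\phi$. If $\|w\|\le1$, then $|c_1|\le1/(1+t)$, $|c_0|\le2$, and $Z|c_2|\le2$. We can therefore take
$$C_\phi=4+\max\{1+t,j,k\}/(1+t).\tag{10}$$

### C.2 Excluding the Positive Orthant

Let $\mathcal W:=(0,\infty)^3$. We use the Hardy–Littlewood–Pólya characterization of majorization (Marshall et al., 2011): if $s',s\in\mathbb R^n$ have equal sums and
$$\sum_i(s'_i-\zeta)_+\le\sum_i(s_i-\zeta)_+\quad\text{for all }\zeta\in\mathbb R,$$
then $s'$ is a convex combination of permutations of $s$.

**Lemma 5.** *There is an event determined by the positive and unlabeled samples, with probability tending to one, on which the following holds. If the negative sample is empty or contains only point 0, then no convex solution belongs to $\mathcal W$.*

*Proof.* We proceed in four steps.

*Step 1: the order of the scores.* Let $w\in\mathcal W$. Then $c_1>0$, and Eq. (9) gives
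$$c_2>-(1+t)c_1/Z\ge-\min(1,k/m)\,c_1.$$
It follows that
$$g(1)-g(2)=tc_1+\eta c_2>0,\quad g(2)-g(3)=kc_1+(m-\eta)c_2>0,\quad g(6)-g(3)=(j+k)c_1>0.$$
Also, $g(1)>g(4)$ and $g(1)>g(5)$.

Call $E\subseteq\{1,\dots,6\}$ *closed* if it contains 1 whenever it contains 2, 4, or 5, and contains 2 and 6 whenever it contains 3. For $w\in\mathcal W$, every set $\{x\ne0:g_w(x)>\zeta\}$ is closed.

*Step 2: signs in the population.* We have $\mathrm E_Pv=\tau t-\mu k=0$. If a closed set $E$ contains some but not all of $1,2,3$, then $\mathrm E_P[v\mathbf 1_E]=\tau t>0$.

At points $1,\dots,6$, the values of $U(x)v(x)/(\theta_{\rm N}\beta)$ are
$$1+2\epsilon,\quad 0,\quad -(1+2\epsilon),\quad -1,\quad -\epsilon,\quad 1+\epsilon.$$
They sum to zero. Their sum over a nonempty proper closed set $E$ is at least $\epsilon$, for the following reasons.

- If $3\in E$, the complement of $E$ is a nonempty subset of $\{4,5\}$.
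- If $3\notin E$ and $1\in E$, the sum is at least $(1+2\epsilon)-1-\epsilon$.
- Otherwise, $E=\{6\}$.

*Step 3: correcting the sampling error.* The matrix with rows $(\mathrm E_Pu,\mathrm E_Pz)$ and $(\mathrm E_Uu,\mathrm E_Uz)$ has determinant $\theta_{\rm N}(\mathrm E_Nz-\mathrm E_Nu\cdot\mathrm E_Pz)$. This is positive, because $\mathrm E_Pz\le m$ and
$$\mathrm E_Nz-m\,\mathrm E_Nu=\sigma\beta(Z-m)-\beta m>0.$$
By the law of large numbers, with probability tending to one we can therefore choose $\hat v=v-\alpha_0u-\alpha_1z$ such that
$$\mathrm E_{\hat P}\hat v=\mathrm E_{\hat U}\hat v=0,\tag{11}$$
where $\alpha_0,\alpha_1\to0$ in probability.

Step 2 involves finitely many strict inequalities. The parameter vector of $v$ is $(t,1+t,t+\epsilon/\sigma)\in\mathcal W$. Hence, with probability tending to one, the parameter vector $\hat d$ of $\hat v$ belongs to $\mathcal W$ and
$$\mathrm E_{\hat P}[\hat v\mathbf 1_E]\ge0,\qquad\mathrm E_{\hat U}[\hat v\mathbf 1_E]\ge0\quad\text{for all closed }E.\tag{12}$$
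The cases without a strict inequality in Step 2 are trivial or follow from Eq. (11) and $\hat v(0)=0$. This is the event of the lemma.

*Step 4: improving any $w\in\mathcal W$.* Take $\xi>0$ small enough that $w':=w-\xi\hat d\in\mathcal W$. Then $\|w'\|<\|w\|$. For $V\in\{\hat P,\hat U\}$ and any $\zeta$,
$$\begin{aligned}\mathrm E_V(g_w-\zeta)_+&\ge\mathrm E_V\big[(g_w-\zeta)\mathbf 1\{g_{w'}>\zeta\}\big]\\&=\mathrm E_V(g_{w'}-\zeta)_++\xi\,\mathrm E_V\big[\hat v\,\mathbf 1\{g_{w'}>\zeta\}\big]\ \ge\ \mathrm E_V(g_{w'}-\zeta)_+ ,\end{aligned}$$
by Step 1, Eq. (12), and $\hat v(0)=0$. The means of $g_w$ and $g_{w'}$ agree by Eq. (11).

Thus $s^{\rm P}(w')$ is a convex combination of permutations of $s^{\rm P}(w)$, and the same holds for $s^{\rm U}$. Any negative scores equal zero for both parameters. Applying convexity and permutation invariance to the two vectors in turn shows that no convex risk is larger at $w'$ than at $w$. Since $w'$ has smaller norm, $w$ is not a convex solution. $\square$

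The next lemma bounds the error outside $\mathcal W$.

**Lemma 6.** *Let $w\notin\mathcal W$. If $N(0)\ge\beta$, then $I(g_w)\ge\tau\beta$. If $\sigma=2$ and $N(0)\ge2\beta$, then $I_{1/2}(g_w)\ge P(2)\beta$.*

*Proof.* Outside $\mathcal W$, point 1 scores no higher than one of the points $0,4,5$. This proves the first claim.

For the second claim, suppose $I_{1/2}(g_w)<P(2)\beta$. Then $g(2)\ge g(4)$, $g(2)>g(5)$, and $g(2)>g(0)$. The first two inequalities read
$$c_1\ge\eta c_2,\qquad(\epsilon/2)c_1+(Z-\eta)c_2>0.$$
They force $c_1>0$ and $c_2>-c_1$. Hence $g(1)-g(2)=tc_1+\eta c_2>0$. So point 1 scores strictly higher than $0,4,5$, which means $w\in\mathcal W$, a contradiction. $\square$

### C.3 Choice of Parameters

For $K>0$, let $g^*:=K(Zu+v-z)$. Each coordinate of its parameter vector lies in $[0,2KZ]$, so we set $C_w:=4KZ$. The margins $g^*(x^{\rm P})-g^*(x^{\rm N})$, divided by $K$, are as follows.

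| Positive point | Against 4 or 6 | Against 0 or 5 |
|---|---|---|
| 1 | $1+t$ | $\ge Z-k-m$ |
| 2 | $1-\eta$ | $\ge Z-k-m$ |
| 3 | $-(j+k)$ | $\ge Z-k-m$ |

For (a) and (b), take
$$j=1/\epsilon,\qquad k=(1+t)/\epsilon^2,\qquad Z=2k.$$
Eq. (9) holds because $3\epsilon(1+\epsilon)(1+\epsilon^2)\le2$. We also have
$$\mu\le\epsilon^2,\quad\nu\le2\epsilon\beta,\quad\beta+\nu\le\frac\beta{1-\epsilon},\quad Z-k-m\ge1+t,\quad 1+t+j+k\le\frac k{1-\epsilon}.$$
Eq. (10) gives $C_\phi=4+\epsilon^{-2}$. Below, we use $(1+2\epsilon)(1-3\epsilon)\le1-\epsilon$.

**Part (a).** Set $\sigma=1$, $\tau=1-\epsilon$, $K=1/(1+t)$, and $\beta=(1-6\epsilon)\Psi(r)$. Since $\Psi(r)\le1/3$, we have $N(0)\ge1-(2+2\epsilon)\beta\ge\beta$. Lemmas 5 and 6 give
$$I(g_{\hat w})\ge(1-\epsilon)\beta\ge(1-7\epsilon)\Psi(r).$$

The function $g^*$ incurs hinge loss only on points 2 and 3 against points 4 and 6. Using $P(2)\le\epsilon$, $\eta\le t$, and $\mu k=(1-\epsilon)t$, we obtain
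$$R(g^*)\le\frac\beta{1-\epsilon}\cdot\frac{2\epsilon t+\mu k/(1-\epsilon)}{1+t}=\frac{1+2\epsilon}{1-\epsilon}\cdot\frac{\beta t}{1+t}\le\Big(\frac{1+2\epsilon}{1-\epsilon}\Big)^2\frac{\beta^2}{\beta+\rho}.$$
The squared factor is at most $1/(1-6\epsilon)$. Also, $\beta^2/(\beta+\rho)\le(1-6\epsilon)r$, since $x^2/(x+\rho)$ is convex and vanishes at zero. Hence $R(g^*)\le r$. Here $C_w=8\epsilon^{-2}$.

**Part (b).** Set $\sigma=2$, $\tau=\epsilon$, $K=1/(1-\epsilon)$, and $\beta=(1-3\epsilon)\sqrt{\rho r}$. Since $\sqrt{\rho r}\le1/5$, we have $N(0)\ge1-(3+2\epsilon)\beta\ge2\beta$. Also, $P(2)\ge1-2\epsilon$. Lemmas 5 and 6 give
$$I_{1/2}(g_{\hat w})\ge(1-2\epsilon)\beta\ge(1-5\epsilon)\sqrt{\rho r}.$$

Now only point 3 incurs hinge loss, of size $1+K(j+k)\le K^2k$ against points 4 and 6. Hence
$$R(g^*)\le\frac{\beta\,\mu k}{(1-\epsilon)^3}=\frac{1+2\epsilon}{(1-\epsilon)^3}\cdot\frac{\beta^2}\rho\le r.$$
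The condition $r\le\rho$ gives $\beta\le\rho$. Thus $t=O(1/\epsilon)$ and $C_w=O(\epsilon^{-3})$.

**Part (c).** In the construction, set $\sigma=2$ and $\epsilon=\tau=1/4$. With $\Lambda:=\log(1/\beta)$, take $j=k=1/\Lambda$ and $K=2\Lambda$, and choose $Z$ with equality in Eq. (9). Then $\mu=3\beta\Lambda/(2\rho)$ and $\nu=5\beta\Lambda/4$.

For $\beta$ sufficiently small in terms of $\rho$, we have $\Lambda\ge1$, $P(2)\ge1/2$, and $N(0)\ge2\beta$. Lemmas 5 and 6 give $I_{1/2}(g_{\hat w})\ge\beta/2$.

Against points 4 and 6, the margins of points 1 and 2 are at least $3\Lambda/2$, and the margin of point 3 is $-4$. All other margins are at least $8\Lambda$, since $Z\ge6m$ and $k\le m$. Therefore,
$$R_{\rm E}(g^*)\le(\beta+\nu)\big(\beta^{3/2}+e^4\mu\big)+\beta^8\le C_\rho\,\beta^2\log^2(1/\beta)$$
for a constant $C_\rho$ depending only on $\rho$. Take $\beta=\sqrt{r/C_\rho}\,/\log(1/r)$. For small $r$, we have $\beta\ge r$, and hence $R_{\rm E}(g^*)\le r$. $\square$

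## Appendix D: Proof of Theorem 4

**Part (a).** Choose $r'\le r$ with $\Psi(r')=\min\{\Psi(r),1/(6n_{\rm N})\}$. Use the problem of Theorem 3(a) for $r'$ and $\epsilon=1/14$. It has $N(0)\ge1-3\beta\ge1-1/(2n_{\rm N})$. The negative sample therefore contains only point 0 with probability at least $1/2$. By Lemmas 5 and 6, with probability at least $1/2-o(1)$, every convex solution satisfies
$$I(g_{\hat w})\ge\tfrac12\Psi(r')\ge\tfrac1{12}\min\{\sqrt{\rho r},1/n_{\rm N}\}.$$

For a second problem, put all of $P$ and a fraction $r$ of $N$ at a point with feature $(1,0,0)$. Put the rest of $N$ at a point with feature zero, and take $C_w=1$. Then $R^*\le r$, while $I(g)\ge r$ for every $g$. Since $\max(x,y/12)\ge(x+y)/13$, one of the two problems proves the claim.

**Part (b).** By Theorem 2, minimizing $\hat J$ gives $I\le r+\sqrt{\rho r}+o(1)$ with probability at least $3/4$.

For the ranking SVM, we use the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1). For $n$ i.i.d. samples from a distribution $V$ on $\mathbb R^b$, it implies that, with probability at least $11/12$, every closed half-space $S$ satisfies
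$$V(S)\le2\hat V(S)+\gamma_n,\qquad\gamma_n:=\frac{4\big((b+1)\log(2n+1)+\log48\big)}n.$$

When one member of a pair is fixed, the misranking event is a closed half-space in the features of the other member, or the whole space. Applying the bound first to $N$ and then to $P$ gives, for all $w$,
$$I(g_w)\le4\hat I(g_w)+2\gamma_{n_{\rm P}}+\gamma_{n_{\rm N}},$$
where $\hat I$ is the empirical ranking error on the labeled samples.

Let $\hat R$ be the empirical hinge risk, let $\hat g$ minimize it over the model, and let $g^*$ attain $R^*$. By Markov's inequality, with probability at least $11/12$,
$$\hat I(\hat g)\le\hat R(\hat g)\le\hat R(g^*)\le12r.$$
Thus $I(\hat g)\le48r+\gamma_{n_{\rm N}}+o(1)$ with probability at least $3/4$. Selecting the method with the smaller bound completes the proof. $\square$
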